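# ADAPTIVE OPTIMIZATION CAN DIVERGE IN THE ∞-WIDTH KERNEL LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the neural tangent kernel (NTK) limit, SGD fits every data set whose kernel matrix is positive definite. Littwin and Yang derived the corresponding limit for adaptive optimizers, the ANTK limit. We show that the fitting guarantee can fail there with minibatches, for the square loss, on data that SGD interpolates. 1) For GELU MLPs with at least two hidden layers, the kernel that drives SignSGD at batch size one is indefinite. On a large uniform sample from a sphere, for every constant learning rate and almost all labels, the training loss tends to infinity. This happens almost surely when $\epsilon=0$, and with probability tending to one as $\epsilon\downarrow0$. 2) For tanh MLPs, three inputs of small norm make Adam diverge when each batch omits one random sample, for all $\beta_1\le\beta_2$ with $\beta_2>1/9$. Divergence also occurs with iid batches of any fixed size when $\beta_2$ is close to one. The Adam results hold with high probability for every bounded, non-summable schedule, for labels in an open cone that are large compared with $\epsilon$ and the learning rates.

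## 1 INTRODUCTION

The NTK limit of Jacot et al. (2018) describes training by an equation in function space, and that equation can be shown to converge. A positive definite kernel is all that gradient descent or minibatch SGD needs to reach zero square loss. This is the standard explanation of why wide networks are trainable.

Littwin & Yang (2023), cited below as [LY], extended the function-space description to adaptive optimizers. In their ANTK limit the features are still frozen, so the training problem is still convex. They left the analysis of the resulting dynamics open. The natural strengthening of their theorems is that these dynamics, too, fit the data whenever the NTK is positive definite.

We show that this strengthening holds for full-batch Adam with vanishing, non-summable learning rates, and that omitting one sample from each batch can destroy it. In the batch-size-one setting of their main theorem, it fails for a standard activation on uniformly random inputs. In both cases the residual grows linearly with the sum of the learning rates.

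**Key Technical Contribution:** Counterexamples for adaptive optimizers are usually built by choosing the per-sample gradients. Here the architecture dictates them, and all sample losses are convex with a common minimizer. We locate the instability in the features themselves. For GELU, we continue the kernel analytically to correlations above one, where it has a singularity that no positive semidefinite kernel can have. For tanh, we determine the sign of Adam's mean update and its transverse stability without expanding in $\beta_1$ or $\beta_2$.

**Our Contributions:**

1. The sign kernel of a GELU MLP is indefinite at every depth $L\ge2$, on every centered sphere in dimension $d\ge2$. For small $\epsilon$, this makes SignSGD diverge on typical large data sets (Theorems 4.1 and 4.2).
2. Minibatch Adam, including its default $(\beta_1,\beta_2)$, can diverge in the ANTK limit of a tanh MLP on three small inputs (Theorem 4.3).
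3. Two positive results delimit these examples. Full-batch Adam with vanishing, non-summable learning rates converges, and the sign kernel of ReLU is positive definite (Proposition 4.4).

**Paper Organization:** Section 2 reviews earlier work and Section 3 recalls the limit. Section 4 states the results. Section 5 gives two instability criteria, and Section 6 outlines their proofs. Full proofs are in the appendix.

## 2 RELATED WORK

Global convergence of gradient descent in the kernel regime is due to Jacot et al. (2018) and Du et al. (2019), among others. The adaptive limit is from [LY] and its extended version, Yang & Littwin (2023), which observes that the batch size affects the limit even at small learning rates. Malladi et al. (2023) derived the batch-size-one sign kernel. These works do not establish whether the adaptive limit fits the data.

Non-convergence of adaptive methods on designed objectives is well known. Reddi et al. (2018) gave convex examples for Adam, and Heilman & Mohanty (2026) treat further variants. Wang & Klabjan (2022) gave examples with large batches, including batches that omit one sample. Karimireddy et al. (2019) gave least-squares examples for SignSGD with hand-picked features. Zhang et al. (2022; 2026) proved divergence for small $\beta_2$ and convergence guarantees above a problem-dependent threshold. Our examples differ in using the features of standard MLPs in the interpolation regime and, in Theorem 4.2, random inputs. Theorem 4.3 also shows that no threshold on $\beta_2$ works for all three-point data sets.

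We borrow several ideas. Adam's stationary mean update is the Adam vector field of Dereich & Jentzen (2024), and its bias under skewed noise underlies the example of Reddi et al. Our first criterion is a counterpart, for sign dynamics, of the Ostrowski–Reich theorem on Gauss–Seidel iteration (Reich, 1949; Ostrowski, 1954). The analytic continuation argument is of Pringsheim–Bernstein type.

## 3 PRELIMINARIES

**Features:** As in [LY], the MLP has $L\ge2$ hidden layers, activation $\phi$ and no biases, and layers $2,\dots,L$ are trained in the ANTK parameterization. At infinite width, the forward and backward signals $h^l,u^l$ are independent centered Gaussian processes with

$$\mathbb E\,h^1(\xi)h^1(\xi')=\xi\cdot\xi',\qquad \mathbb E\,h^{l+1}(\xi)h^{l+1}(\xi')=\mathbb E\,\phi(h^l(\xi))\phi(h^l(\xi')),$$

$$\mathbb E\,u^l(\xi)u^l(\xi')=\prod_{j=l+1}^L\mathbb E\,\phi'(h^j(\xi))\phi'(h^j(\xi')).$$

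The feature of a weight in layer $l$ is $\psi^l=u^l\phi'(h^l)\phi(h^{l-1})$. We suppress $l$ and write $\langle\cdot\rangle=\sum_{l=2}^L\mathbb E[\cdot]$. For inputs $\xi_1,\dots,\xi_N$, put $\psi_a=\psi(\xi_a)$ and $\psi=(\psi_a)_a$. The NTK matrix is $\Theta=\langle\psi\psi^\top\rangle$.

**Adaptive Optimizers:** Adam uses

$$Q_t=\frac{\sum_{i=0}^t\alpha_{t,i}\,g_{t-i}}{\big(\sum_{i=0}^t\omega_{t,i}\,g_{t-i}^2\big)^{1/2}+\epsilon},$$

where $\alpha_{t,i}\propto\beta_1^i$ and $\omega_{t,i}\propto\beta_2^i$ each sum to one. Throughout, $0\le\beta_1\le\beta_2<1$. Then $\alpha_{t,i}\le\omega_{t,i}/(1-\beta_2)$, so Jensen's inequality gives $|Q_t|\le(1-\beta_2)^{-1/2}$. We call the memoryless case $Q(g)=g/(|g|+\epsilon)$ *SignSGD*.

**The ANTK Limit:** We use the square loss and start from output zero, as in the experiments of [LY]. The residual $r_t=(f_t(\xi_a)-y_a)_a$ satisfies $r_0=-y$ and

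$$r_{t+1}=r_t-\eta_tD_t,\qquad D_t=\langle\psi\,Q_t\rangle,\qquad g_t=\sum_{a\in\mathcal B_t}r_{t,a}\psi_a, \tag{1}$$

where $\mathcal B_t$ is the batch at step $t$. By [LY, Theorems 4.1 and C.1], if $\phi'$ and $Q_t$ are pseudo-Lipschitz, the finite-width residual at any fixed step converges almost surely to $r_t$. This covers GELU and tanh with $\epsilon>0$. Our statements for $\epsilon=0$ or ReLU concern recursion (1) itself.

Schedules are deterministic, $\tau_t=\sum_{s<t}\eta_s$, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line.

**SGD Interpolates:** Suppose the inputs are pairwise non-parallel and $\phi$ is not a polynomial. Then the functions $w\mapsto\phi(w\cdot\xi_a)$ are linearly independent: to isolate the $a$-th, differentiate once for each $b\ne a$ along a direction orthogonal to $\xi_b$ but not to $\xi_a$. The Schur product theorem, applied to layer 2, gives $\Theta\succ0$. With $Q(g)=g$ and a small constant learning rate, $\mathbb E\,r_t^\top\Theta^{-1}r_t$ then contracts geometrically. This applies to the distinct inputs of every example below.

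## 4 DIVERGENCE OF THE ANTK LIMIT

### 4.1 SIGNSGD ON RANDOM INPUTS

Draw one uniformly random index $a$ at each step. For SignSGD with $\epsilon=0$, Eq. (1) becomes

$$r\leftarrow r-\eta\operatorname{sign}(r_a)Ke_a,\qquad K_{ba}=\langle\psi_b\operatorname{sign}\psi_a\rangle. \tag{2}$$

On a centered sphere, the *sign kernel* $K$ depends only on the angle between the inputs. It is therefore symmetric, with constant diagonal $k_0=\langle|\psi_a|\rangle>0$. Unlike the NTK, it pairs two different functions of the weights, so it need not be positive semidefinite.

**Theorem 4.1.** *Let $\phi$ be GELU, $L\ge2$ and $d\ge2$. On every centered sphere in $\mathbb R^d$ there is a finite set of inputs for which $K$ has a negative eigenvalue.*

One might expect this to matter only for labels aligned with the negative eigenvector. In fact it matters for almost all labels.

**Theorem 4.2.** *In the setting of Theorem 4.1, draw $N$ inputs independently and uniformly from the sphere. With probability at least $1-Ce^{-cN}$, we have $\Theta\succ0$ and the following holds. For every constant learning rate $\eta>0$ and Lebesgue-almost every $y$, SignSGD with one uniformly random sample per step satisfies*

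$$\mathbb P\Big(\liminf_{t\to\infty}|r_t|/t>0\Big)\ \begin{cases}=1&\text{if }\epsilon=0,\\ \to1&\text{as }\epsilon\downarrow0.\end{cases} \tag{3}$$

*The constants $c,C$ depend on $L$, $d$ and the radius.*

### 4.2 ADAM ON THREE INPUTS

Place three small inputs at the vertices of a centered equilateral triangle and give them the same label. The network is nearly linear on these inputs, so their three gradients nearly sum to zero. The gradient of any two samples is therefore almost the negative of the gradient of the third.

SGD averages these large terms away and follows the small remainder. Adam's normalization prevents the cancellation. What survives is larger than the remainder and points uphill.

**Theorem 4.3.** *Let $\phi=\tanh$, $L\ge2$ and $0\le\beta_1\le\beta_2<1$. Take inputs $\delta z_1,\delta z_2,\delta z_3\in\mathbb R^2$, with batches drawn independently across steps, in either of the following settings.*

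*(a) The $z_a$ are unit vectors at mutual angles $2\pi/3$. Each sample occurs $m\ge1$ times, and each batch omits one of the $3m$ samples uniformly at random. Assume $\beta_2>1/9$.*

*(b) The $z_a$ are the fixed vectors constructed in Appendix C.3, and each batch consists of $B\ge1$ iid uniform samples. Assume $\beta_2>\beta^*$, for a certain $\beta^*=\beta^*(B,L)<1$.*

*Then for every sufficiently small $\delta>0$ there are a nonempty open cone $\mathcal C\subset\mathbb R^3$ and constants $c,C$ with the following property. For every $\epsilon>0$, every schedule $0\le\eta_t\le\bar\eta$, and every $y\in\mathcal C$ with $|y|\ge C(\epsilon+\bar\eta)$,*

$$\mathbb P\big(|r_t|\ge c(|y|+\tau_t)\text{ for all }t\big)\ \ge\ 1-C\bar\eta/|y|. \tag{4}$$

*In (a), the cone contains all nonzero constant label vectors.*

Here $r_t$ and $y$ are indexed by the three distinct inputs. The smallest case of (a) has three samples and batch size two. Reducing the learning rate only improves the probability bound in (4), and no decay with $\tau_t\to\infty$ prevents divergence.

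For $\epsilon>0$, both theorems transfer to finite networks over fixed horizons. Given any loss threshold, choose a step by which the limit exceeds it with nearly the stated probability. By [LY], all sufficiently wide networks then do the same.

### 4.3 WHERE CONVERGENCE SURVIVES

**Proposition 4.4.**

*(a) If $y\in\operatorname{range}\Theta$, $\epsilon>0$, $\eta_t\to0$ and $\tau_t\to\infty$, then full-batch Adam satisfies $r_t\to0$.*

*(b) If the inputs lie on a centered sphere and $K\succ0$, recursion (2) satisfies*

$$\frac1{TN}\sum_{t<T}\mathbb E\|r_t\|_1\le\frac{y^\top K^{-1}y}{2\eta T}+\frac{\eta k_0}2.$$

*For ReLU and pairwise non-parallel inputs on the sphere, $K\succ0$.*

The batch size $3m-1$ in Theorem 4.3(a) is thus the largest possible. Also, at $\epsilon=0$, replacing GELU by ReLU removes the divergence in Theorem 4.2.

## 5 TWO INSTABILITY CRITERIA

The first criterion applies to any integrable features.

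**Theorem 5.1.** *Suppose $K$ is symmetric, has constant positive diagonal and has a negative eigenvalue. Suppose the entries of each row are linearly independent over $\mathbb Q$. If no vector in $-y+\eta K\mathbb Z^N$ has a zero coordinate, then (3) holds.*

The second concerns tanh networks on three small inputs. Let $z_1,z_2,z_3\in\mathbb R^2$ be pairwise non-parallel, let $Z$ have rows $z_a^\top$, and fix $\nu\ne0$ with $\sum_a\nu_az_a=0$. Let the batches be iid and of bounded size, and let $\beta_2>0$.

**Definition 5.2.** For $r\in\mathbb R^3$ and $v\in\mathbb R^2$, let $\gamma_0,\gamma_1,\dots$ be iid copies of $\gamma=\sum_{a\in\mathcal B}r_a\,z_a\cdot v$. Set $\alpha_i=(1-\beta_1)\beta_1^i$, $\omega_i=(1-\beta_2)\beta_2^i$ and

$$V=\sum_i\omega_i\gamma_i^2,\qquad Q^\infty=V^{-1/2}\sum_i\alpha_i\gamma_i,\qquad\Phi(r,v)=\mathbb E\,Q^\infty .$$

We consider only $r$ for which $\mathbb P(\gamma\ne0)>0$ for every $v\ne0$, so that $V>0$ almost surely. With $v\sim\mathcal N(0,I_2)$, define

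$$F(r)=\mathbb E\,[v\,\Phi(r,v)],\qquad G(r)=\mathbb E\Big[\sum_a\nu_a(z_a\cdot v)^3\,\Phi(r,v)\Big].$$

The field $F$ drives the two residual directions that a linear model can fit. The scalar $G$ drives the remaining one.

**Theorem 5.3.** *There is $b=b(Z,\nu,L)$ with the following property. Suppose that $\nu\cdot r^*>0$ and that, for some ellipse $\mathcal E=\{p:p^\top\Sigma p\le1\}$ with $\Sigma\succ0$,*

1. *$p^\top\Sigma F(r^*+Zp)>0$ for $p\in\partial\mathcal E$;*
2. *$G>b|F|$ on $r^*+Z\mathcal E$.*

*Then the conclusion of Theorem 4.3 holds with $\mathcal C=\{\lambda(r^*+Zp):\lambda\ne0,\ p\in\operatorname{int}\mathcal E\}$.*

## 6 PROOF SKETCH

**Core Insight:** The update $\langle\psi Q_t\rangle$ contains the features twice, once in the output and once in the gradient. Suppose a combination $\nu\cdot\psi$ has small size $s$. Under SGD, the corresponding residual is corrected at rate $s^2$. A nonlinear $Q_t$ can spoil the cancellation inside the gradient, leaving a force of order $s$ whose sign is unrelated to descent.

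**Part 1:** For invertible $K$, a step of (2) changes $r^\top K^{-1}r$ by $-2\eta|r_a|+\eta^2k_0$. Once this indefinite form is very negative, it keeps falling. To show that the chain gets there, we compare repeated updates of one sample with an exact Gauss–Seidel step.

**Part 2:** In the setting of Theorem 5.3, two residual directions move at speed $\delta$ and the third at speed $\delta^3$. Condition 1 confines the fast directions to a cone. Condition 2 pushes the slow direction outward along that cone.

## 7 CONCLUSION

A positive definite NTK guarantees that SGD fits the data, but gives no such guarantee for adaptive minibatch training. A convergence theory for the ANTK limit needs further assumptions on the batches, the activation or the conditioning.

Our results take the width to infinity first. The constants are not explicit, and the divergence may be very slow. Whether minibatch Adam can diverge in the ANTK limit of a ReLU network is not settled here.

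---

**Appendix organization.** Appendix A proves Theorem 4.1. Appendix B proves Theorems 5.1 and 4.2. Appendix C proves Theorems 5.3 and 4.3. Appendix D proves Proposition 4.4.

We use the following consequence of the Hájek–Rényi–Chow inequality. If $X_s$ are martingale differences with $|X_s|\le C\eta_s$ and $\eta_s\le\bar\eta$, then for $M,\iota>0$,

$$\mathbb P\Big(\exists t:\Big|\sum_{s<t}X_s\Big|>\iota(M+\tau_t)\Big)\le\frac{C^2}{\iota^2}\sum_s\frac{\eta_s^2}{(M+\tau_{s+1})^2}\le\frac{C^2\bar\eta}{\iota^2M}. \tag{5}$$

## A PROOF OF THEOREM 4.1

Let $n_w$ be the density of $\mathcal N(0,w)$. GELU is $\phi(x)=x\int_{-\infty}^xn_1$. It has the sign of $x$, its odd part is $x/2$, and

$$\phi''=(2-x^2)n_1=n_1-n_1''.$$

Since $\phi'(-\infty)=0$, $\phi'(0)=1/2$ and $\phi'(\infty)=1$, there is $x_0>0$ with $\operatorname{sign}\phi'(x)=\operatorname{sign}(x+x_0)$.

**Two Gaussian integrals.** Let $(h,\tilde h)$ be centered Gaussian with variances $S$ and covariance $C$. Define

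$$\kappa_S(C)=\mathbb E\,\phi(h)\phi(\tilde h),\qquad A_S(C)=\mathbb E\,\phi'(\tilde h)\operatorname{sign}(h+x_0).$$

By Gaussian integration by parts, differentiating in $C$ differentiates both factors. Fourier inversion then gives

$$\kappa_S''(C)=\frac1{4\pi^2}\iint(1+s^2)(1+t^2)\,e^{-(1+S)(s^2+t^2)/2-Cst}\,ds\,dt .$$

This is analytic and positive for $|C|<1+S$. The term $s^2t^2$ alone contributes at least $c\,((1+S)^2-C^2)^{-5/2}$. Also $\kappa_S(0)>0$ and $\kappa_S'(0)=1/4$. Thus $\kappa_S$ extends analytically to $|C|<1+S$, both $\kappa_S$ and $\kappa_S'$ are positive on $[0,1+S)$, and $\kappa_S\to\infty$ at $1+S$.

Conditioning on $h=-x_0$ gives

$$A_S'(C)=2n_S(x_0)\,n_w(\mu)\Big(1+\frac1w-\frac{\mu^2}{w^2}\Big),\qquad\mu=-\frac{x_0C}S,\quad w=1+S-\frac{C^2}S. \tag{6}$$

So $A_S$ extends analytically to $|C|<S^*:=\sqrt{S(1+S)}$, and $S<S^*<1+S$. As $C\uparrow S^*$, we have $w\downarrow0$ while $\mu$ stays away from zero. By (6), all derivatives of $A_S$ of positive order tend to zero, and $A_S'<0$ near $S^*$.

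Hence $A_S(C)-A_S(S^*-)$ is positive just below $S^*$. It is also *flat* there, meaning that it tends to zero together with all its derivatives.

**The first singularity of $K$.** Let $\rho$ be the cosine of the angle between two inputs, and let $S_1$ be the squared radius. Put $C_1(\rho)=S_1\rho$, $C_{l+1}=\kappa_{S_l}(C_l)$ and $S_l=C_l(1)$. The expectations $\mathbb E\,\tilde u\operatorname{sign}u$ and $\mathbb E\,\phi(\tilde h)\operatorname{sign}h$ are positive multiples of the respective covariances. Therefore, with constants $c_l>0$,

$$K(\rho)=\sum_{l=2}^Lc_l\,C_{l-1}\,A_{S_l}(C_l)\prod_{j=l+1}^L\kappa_{S_j}'(C_j). \tag{7}$$

Increase $\rho$ beyond 1. Let $\rho^*$ be the first value at which $C_l=S_l^*$ for some $2\le l\le L$. It exists because $C_2\to\infty$ as $C_1\uparrow1+S_1$.

Up to and including $\rho^*$, we have $C_l<1+S_l$ for all $1\le l\le L$. So $K$ is real analytic on $[-1,\rho^*)$, and all factors in (7) other than the $A_{S_l}$ are analytic and positive at $\rho^*$. Just below $\rho^*$ we can thus write

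$$K=K_{\rm an}+K_{\rm flat},$$

where $K_{\rm an}$ is analytic at $\rho^*$, and $K_{\rm flat}$ is flat and strictly positive.

**Contradiction with positivity.** Write $K(\cos\theta)=\sum_k\lambda_k\cos k\theta$. The coefficients decay exponentially. Suppose they are all nonnegative.

Chebyshev polynomials have nonnegative derivatives of every order at 1, so $K^{(j)}(1)\ge0$ for all $j$. The set of $\rho\in[1,\rho^*)$ with this property is closed, and Taylor expansion shows that it extends to the right of each of its points. It is therefore all of $[1,\rho^*)$. Each $K^{(j)}$ is then nondecreasing there, so

$$0\le K^{(j)}(\rho)\le K^{(j)}(\rho^*-)=K_{\rm an}^{(j)}(\rho^*)\le C^{j+1}j!\,.$$

Taylor's theorem at $\rho^*$ now gives $K=K_{\rm an}$ just below $\rho^*$. This contradicts $K_{\rm flat}>0$.

Hence some $\lambda_k<0$. On sufficiently many equally spaced points of a great circle, the vector $(\cos k\theta_a)_a$ has negative quadratic form, by convergence of Riemann sums. ∎

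## B PROOFS OF THEOREMS 5.1 AND 4.2

Constants in B.1 and B.2 may depend on the features, $N$ and $\eta$. Let $P$ be the orthogonal projection onto $\ker K$, and set

$$q(r)=r^\top K^+r+\Lambda|Pr|^2,\qquad\Lambda=16N\|K^+\|.$$

If $q(r)\le0$, then $\sqrt N|Pr|\le|r|/4$. For every $s\in\mathbb R^N$,

$$q(r-Ks)=q(r)-2s\cdot(r-Pr)+s^\top Ks. \tag{8}$$

### B.1 REACHING THE NEGATIVE CONE

**Lemma B.1.** *For $\epsilon=0$, almost surely $\inf_tq(r_t)=-\infty$.*

*Proof.* The vector $Pr_t=-Py$ is constant. Constants in this proof may depend on it. By (8), a step with index $a$ changes $q$ by at most $C-2\eta|r_a|$. A prescribed largest coordinate is sampled with asymptotic frequency $1/N$. So $q(r_t)\to-\infty$ almost surely on the event $|r_t|\to\infty$.

Otherwise the chain visits some ball infinitely often. It suffices to show, for every $M$, that from each state in this ball a sequence of indices of uniformly bounded length leads to $q\le-M$. Each visit then has a uniformly positive chance of success.

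To *relax* $a$, sample it repeatedly and stop either just before or just after $r_a$ changes sign. The segment between these two outcomes contains

$$R_ar:=r-(r_a/k_0)Ke_a.$$

Each outcome has the form $r-\theta Ke_a$ with $|\theta-r_a/k_0|\le\eta$. By (8), its value of $q$ is at most

$$q(r)-r_a^2/(2k_0)+C. \tag{9}$$

Choose $x\in\operatorname{range}K$ with $q(x)<0$. On this range, $q(R_ax)=q(x)-x_a^2/k_0$ and $\|x\|_\infty^2\ge c|q(x)|$. Repeatedly choosing a largest coordinate therefore multiplies $-q$ by at least $1+c$ each time. We obtain indices $a_1,a_2,\dots$ such that $R^{(j)}=R_{a_j}\cdots R_{a_1}$ satisfies $|R^{(j)}x|\ge ce^{cj}$. Since $x$ is a fixed combination of columns of $K$, some column satisfies $|R^{(j)}Ke_b|\ge ce^{cj}$.

The state $r$ and its successor under index $b$ differ by $\pm\eta Ke_b$. One of the two, say $r'$, thus has $|R^{(j)}r'|\ge ce^{cj}$. By linearity, $R^{(j)}r'$ lies in the convex hull of the $2^j$ outcomes of relaxing $a_1,\dots,a_j$ from $r'$. Some outcome $r''$ therefore has $|r''|\ge ce^{cj}$, while (9) gives $q(r'')\le q(r)+C(j+1)$.

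Now relax a largest coordinate of $r''$. By (9), this gives $q\le-M$ once $j$ is large. Both $j$ and the total number of steps are bounded uniformly over the ball. ∎

### B.2 ESCAPING ALONG THE CONE

**Lemma B.2.** *There are $\epsilon_0,c,C>0$ such that, for $0\le\epsilon\le\epsilon_0$, all large $M$, and any starting state with $q(r_0)\le-M^2$,*

$$\mathbb P\big(|r_t|\ge c(M+t)\text{ for all }t\big)\ge1-C/M.$$

*Proof.* A step with index $a$ subtracts $\eta k_a(r_a)$, where $k_a(\chi)=\langle\psi\,Q(\chi\psi_a)\rangle$. This vector is bounded, and it tends to $\operatorname{sign}(\chi)Ke_a$ as $|\chi|/\epsilon\to\infty$. We first show that the sampled residual is rarely close to zero.

Fix a small $\iota>0$ and an integer $T\ge N^N/\iota$. By rational independence, there is $\theta>0$ such that $\eta|(Kn)_a|>4\theta$ for all $a$ and all nonzero $n\in\mathbb Z^N$ with $\|n\|_1\le2T$. Call a step *bad* if its sampled coordinate has $|r_a|<\theta$. Choose $\epsilon_0$ so that every other step differs from the step (2) by at most $\min(\iota,\theta/T)$.

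Divide time into blocks of length $T$. Call a block *distant* if it starts with a coordinate $r_b$ so large that $r_b$ must keep its sign, with $|r_b|\ge\theta$, throughout the block.

Start from any state $r$ in a distant block. Until the next bad step, the chain stays within $\theta$ of $r+\eta Kn$, where $n$ counts the signed moves made. A bad step with index $a$ requires $|r_a+\eta(Kn)_a|<2\theta$. This holds for at most one $n$ with $\|n\|_1\le T$, so there are at most $N$ dangerous values of $n$.

Suppose index $b$ is drawn on first arrival at each dangerous value. Since $n_b$ is monotone, that value is never revisited, and no further bad step occurs in the block. This has probability at least $N^{-N}$. Restarting the argument after each bad step shows that a distant block has at most $N^N$ bad steps in conditional expectation.

Define $\tilde r_0=r_0$ and $\tilde r_{t+1}=\tilde r_t-(\eta/N)K\operatorname{sign}(r_t)$. The difference $r_t-\tilde r_t$ has three parts: a martingale with bounded increments, an error of at most $\iota$ for each step that is not bad, and a bounded error for each bad step. Apply (5) to the martingale and to the centered counts of bad steps in distant blocks. With probability at least $1-C_\iota/M$,

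$$|r_t-\tilde r_t|\le C\iota(M+t) \tag{10}$$

for as long as all blocks have been distant. The constant in (10) does not depend on $\iota$.

Put $Y_t=\sqrt{-q(\tilde r_t)}$, so that $Y_t\le C|\tilde r_t|$. We show by induction that $Y_t\ge M+ct$, with $c$ independent of $\iota$. Assume this up to time $t$, with $\iota$ small and $M$ large. Then (10), applied block by block, shows that all blocks so far are distant and that $|r_t-\tilde r_t|\le|\tilde r_t|/(8\sqrt N)$. Hence

$$\operatorname{sign}(r_t)\cdot(\tilde r_t-P\tilde r_t)\ge|\tilde r_t|-2\sqrt N|r_t-\tilde r_t|-\sqrt N|P\tilde r_t|\ge|\tilde r_t|/2.$$

By (8), $Y_{t+1}^2\ge Y_t^2+\eta|\tilde r_t|/N-C$. This gives $Y_{t+1}\ge Y_t+c$ and closes the induction. Finally, $|r_t|\ge|\tilde r_t|/2\ge c(M+t)$. ∎

### B.3 COMPLETING THE PROOFS

**Theorem 5.1.** For $\epsilon=0$, combine the two lemmas with the Markov property and let $M\to\infty$.

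For $\epsilon>0$, choose $T_0$ so that the $\epsilon=0$ chain reaches $q<-M^2$ by time $T_0$ with probability at least $1-1/M$. There are finitely many index sequences of length $T_0$, and no residual coordinate vanishes along any of them. The corresponding trajectories therefore converge to those of (2) as $\epsilon\downarrow0$. By Lemma B.2, the lower limit of the probability in (3) is at least $1-C/M$. Let $M\to\infty$. ∎

**Theorem 4.2.** The negative eigenvalue in Theorem 4.1 persists when its inputs move within small disjoint neighborhoods. With probability $1-Ce^{-cN}$ the sample meets each neighborhood, and then the full matrix $K$ has a negative eigenvalue. The inputs are almost surely pairwise non-parallel, so $\Theta\succ0$.

The function $K(\rho)$ is analytic and nonconstant. Given $\xi_a$, the off-diagonal entries of row $a$ are therefore independent and atomless. As $k_0\ne0$, the row is almost surely rationally independent. The labels excluded by Theorem 5.1 form a countable union of hyperplanes. ∎

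## C PROOFS OF THEOREMS 5.3 AND 4.3

### C.1 PROOF OF THEOREM 5.3

**Lemma C.1.** *For each layer there are independent $\zeta\sim\mathcal N(0,1)$ and $v\sim\mathcal N(0,I_2)$ such that, with $x_a=z_a\cdot v$,*

$$\psi_a=\delta\zeta x_a-\tfrac13\delta^3\zeta x_a^3+\delta^3E_a+O_{L^2}(\delta^5).$$

*Here $E_a$ is bounded in $L^2$, and $\mathbb E[E_a\mid\zeta,v]=\zeta\,b_a\cdot v$ with $b_a$ bounded as $\delta\to0$.*

*Proof.* We have $\tanh x=x-x^3/3+O(|x|^5)$ and $\tanh'x=1+O(x^2)$. Induction on the layer gives

$$\operatorname{Cov}(h_a^l,h_b^l)=\delta^2z_a\cdot z_b+O(\delta^4),\qquad\operatorname{Var}\Big(\sum_a\nu_ah_a^l\Big)=O(\delta^6).$$

Whitening $(h_1^{l-1},h_2^{l-1})$ therefore produces a standard Gaussian $v$ with $h_a^{l-1}=\delta x_a+\delta^3\tilde h_a$ for all three $a$. The $\tilde h_a$ are centered, jointly Gaussian with $v$, and of bounded variance.

The variables $u_a^l$ have the same second moments as $\prod_{j>l}\phi'(h_a^j)=1+O_{L^2}(\delta^2)$. Normalizing $u_1^l$ thus gives $\zeta$ with $u_a^l=\zeta+\delta^2\tilde u_a$, where the $\tilde u_a$ are centered, jointly Gaussian with $\zeta$, and of bounded variance.

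Finally, $\phi'(h_a^l)=1+\delta^2e_a$, where $e_a$ has bounded moments and is independent of $u^l$ and $h^{l-1}$. Multiplying the three factors gives the expansion with $E_a=\tilde u_ax_a+\zeta\tilde h_a+\zeta e_ax_a$. Gaussian conditional means are linear, which proves the last claim. ∎

Let $\mathcal F_s$ be generated by the batches before step $s$, and put $\bar D_t=\mathbb E[D_t\mid\mathcal F_{t-T}]$. Let $C_*=1+\max_{p\in\mathcal E}|r^*+Zp|$ and $k=(L-1)\sqrt{2/\pi}$.

**Lemma C.2.** *For every $\theta>0$ there are $\delta_0,\iota>0$ and $T$ with the following property. Suppose $\delta\le\delta_0$, $t\ge T$, $\lambda>0$, $r\in r^*+Z\mathcal E$, and*

$$|r_{t-T}/\lambda-r|\le\iota,\qquad\max_{s\le t-T}|r_s|\le C_*\lambda,\qquad\epsilon\le\iota\delta\lambda,\qquad T\bar\eta\le\iota\lambda.$$

*Then, for a constant $b=b(Z,\nu,L)$,*

$$|\delta^{-1}\bar D_t-kZF(r)|\le\theta,\qquad-\delta^{-3}\nu\cdot\bar D_t\ge\tfrac k3\big(G(r)-b|F(r)|\big)-\theta. \tag{11}$$

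*Proof.* Otherwise there is a sequence of counterexamples with $\delta,\iota\to0$, $T\to\infty$ and $r$ convergent. Condition on $\mathcal F_{t-T}$ and index the batches backward from $t$. The last $T+1$ batches remain iid.

Since $D_s$ is bounded, $r_{t-i}/\lambda-r\to0$ for each fixed $i$, and all $r_s/\lambda$ with $s\le t$ are bounded. By Lemma C.1, $g_{t-i}/(\delta\lambda)-\zeta\gamma_i\to0$ in probability. All the normalized gradients are dominated by the tight variable $C|\psi|/\delta$.

Adam's weights decay geometrically, $\epsilon/(\delta\lambda)\to0$, and $V>0$ almost surely. So $Q_t-\operatorname{sign}(\zeta)Q^\infty\to0$ in probability, and in $L^2$ by boundedness. Bounded convergence also shows that $F$ and $G$ are continuous.

Insert Lemma C.1 and use $\sum_a\nu_ax_a=0$. We obtain

$$\delta^{-1}\bar D_t=kZF(r)+o(1),\qquad\delta^{-3}\nu\cdot\bar D_t=k\big(-\tfrac13G(r)+b_\delta\cdot F(r)\big)+o(1),$$

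where $b_\delta$ is the average over layers of $\sum_a\nu_ab_a$. Taking $b\ge3\sup_\delta|b_\delta|$ gives a contradiction. ∎

We now prove the theorem. Eq. (1) is odd in $y$, so we may assume $r_0\in\lambda_0(r^*+Z\mathcal E)$ with $\lambda_0>0$. Write vectors uniquely as $\lambda r^*+Zw$, where $\lambda$ is their inner product with $\nu/(\nu\cdot r^*)$.

Choose $\theta$ small, using compactness and conditions 1 and 2, and fix $\delta\le\delta_0$. For $r=r^*+Zp$, Eq. (11) then has two consequences:

- The $\lambda$-component of $-\bar D_t$ is at least a constant $c_1>0$.
- If $p$ is near $\partial\mathcal E$, the $w$-component of $\bar D_t$ has inner product at least $c_1$ with $\Sigma p$.

Set $\tilde r_t=r_0$ for $t\le T$, and $\tilde r_{t+1}=\tilde r_t-\eta_t\bar D_t$ for $t\ge T$. The terms $\eta_t(D_t-\bar D_t)$ are martingale differences along each residue class modulo $T+1$. Fix $\iota'>0$. By (5), when $\lambda_0/\bar\eta$ is large, with probability at least $1-C\bar\eta/\lambda_0$,

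$$|r_t-\tilde r_t|\le\iota'(\lambda_0+\tau_t)\quad\text{for all }t. \tag{12}$$

Write $\tilde r_t=\lambda_tr^*+Zw_t$. On the event (12) we show inductively that $w_t/\lambda_t\in\mathcal E$, and that $\lambda_{t+1}\ge\lambda_t+c_1\eta_t$ for $t\ge T$.

Given these statements up to time $t$, the sequence $\lambda_s$ is nondecreasing and $\lambda_t\ge c(\lambda_0+\tau_t)$. Take $\iota'$ small and $\lambda_0\ge C(\epsilon+\bar\eta)$. Then (12) gives the hypotheses of Lemma C.2 with $\lambda=\lambda_t$ and $r=\tilde r_t/\lambda_t$. The first consequence gives the required increase of $\lambda_t$.

If $w_t/\lambda_t$ is near $\partial\mathcal E$, the second consequence shows that $w_t^\top\Sigma w_t$ changes by at most $-2c_1\eta_t\lambda_t+C\eta_t^2\le0$. Otherwise one step, of size $O(\bar\eta)$, is too small to reach the boundary. This closes the induction, and (12) yields (4). ∎

### C.2 PROOF OF THEOREM 4.3(a)

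Take $\nu=r^*=(1,1,1)$ and $r=r^*+Zp$. Since $\sum_az_a=0$ and $Z^\top Z=\frac32I$, omitting a copy of sample $a$ gives

$$\gamma=-x_a+\tfrac{3m}2\,p\cdot v-(z_a\cdot p)\,x_a. \tag{13}$$

We show that at $p=0$ we have $G>0$, $F=0$ and $\partial_pF=jI$ with $j>0$. Theorem 5.3 then applies with $\mathcal E$ a small disc.

**The sign of $G$.** Let $V_{-i}=V-\omega_i\gamma_i^2$, which is positive almost surely and independent of $\gamma_i$. For fixed $v$ and $p=0$,

$$\Phi=-\tfrac13\sum_aH(x_a),\qquad H(x)=\sum_i\alpha_i\,\mathbb E\frac x{\sqrt{\omega_ix^2+V_{-i}}}.$$

The function $H$ is odd and strictly concave on $[0,\infty)$. For almost every $v$, up to order and an overall sign, $(x_a)=(s+t,-s,-t)$ with $s,t>0$. Then $H(s+t)<H(s)+H(t)$, so $\Phi>0$. Also $\sum_ax_a^3=3st(s+t)>0$. The overall sign does not affect the product, so $G>0$.

**Differentiability and symmetry.** The function $\Phi$ is homogeneous of degree zero in $v$, so take $|v|=1$. At least two of the $|x_a|$ are at least $1/2$. Let $i_0$ be the first lag at which one of these two samples is omitted, so that $\mathbb P(i_0\ge i)=3^{-i}$. For small $p$,

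$$|\nabla_pQ^\infty|\le CV^{-1/2}\le C\beta_2^{-i_0/2}.$$

This is integrable because $\beta_2>1/9$, so we may differentiate under the expectations. The field $F$ is equivariant under the symmetries of the triangle. Hence $F=0$ and $\partial_pF=jI$ at $p=0$, where $2j=\mathbb E[v\cdot\nabla_p\Phi]$.

**The sign of $j$.** For $|v|=1$, the derivative of (13) in the direction $p=v$ is $\Gamma=\frac{3m}2-\gamma^2>0$. Writing $\Gamma_i=\frac{3m}2-\gamma_i^2$,

$$v\cdot\nabla_p\Phi=\mathbb E\Big[V^{-3/2}\sum_{i\ne n}\alpha_i\omega_n\big(\Gamma_i\gamma_n^2-\gamma_i\gamma_n\Gamma_n\big)\Big].$$

The sum of absolute values inside the expectation is at most $CV^{-1/2}$, so Fubini's theorem applies. Substitute

$$V^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty s^{1/2}e^{-sV}ds.$$

Under the probability measure tilted by $e^{-sV}$, the $\gamma_i$ remain independent, with laws tilted by $e^{-s\omega_i\gamma^2}$. Write $\mathbb E_i$ for these laws, $\sigma_i^2=\mathbb E_i\gamma^2$ and $\bar\Gamma_i=\frac{3m}2-\sigma_i^2$. It suffices to show, for every $s$, that

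$$\sum_{i\ne n}\alpha_i\omega_nW_{in}>0,\qquad W_{in}=\bar\Gamma_i\sigma_n^2-\mathbb E_i[\gamma]\,\mathbb E_n[\gamma\Gamma].$$

Since $\gamma$ takes both signs, $|\mathbb E_i\gamma|<\sigma_i$. Since $\Gamma$ decreases with $|\gamma|$, Chebyshev's association inequality gives $\mathbb E_n[|\gamma|\Gamma]\le\sigma_n\bar\Gamma_n$.

Let $i<n$. Lag $i$ has the stronger tilt, so $\sigma_i\le\sigma_n$ and $\bar\Gamma_i\ge\bar\Gamma_n$. Thus

$$\Delta:=\bar\Gamma_i\sigma_n-\bar\Gamma_n\sigma_i\ge0,\qquad W_{in}>\sigma_n\Delta,\qquad W_{ni}>-\sigma_i\Delta.$$

The assumption $\beta_1\le\beta_2$ gives $\alpha_i\omega_n\ge\alpha_n\omega_i$. Therefore

$$\alpha_i\omega_nW_{in}+\alpha_n\omega_iW_{ni}\ge(\alpha_i\omega_n\sigma_n-\alpha_n\omega_i\sigma_i)\Delta\ge0.$$

The first inequality is strict for $i=0$. Summing over pairs gives $j>0$. ∎

### C.3 PROOF OF THEOREM 4.3(b)

Let $e_\theta=(\cos\theta,\sin\theta)$, $\vartheta=\pi/12$ and $(\theta_1,\theta_2,\theta_3)=(-\vartheta,0,\vartheta)$. With $(\kappa_1,\kappa_2,\kappa_3)=(1,-2\cos\vartheta,1)$, we have $\sum_a\kappa_ae_{\theta_a}=0$. Put $z_a=\ell_ae_{\theta_a}$ and $\nu_a=\kappa_a/\ell_a$, with lengths $\ell_a>0$ chosen below. Define

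$$X_a=\kappa_ae_{\theta_a}\cdot v,\qquad\sigma^2=\sum_aX_a^2,\qquad\Pi=\sum_aX_a^3=3X_1X_2X_3.$$

**The mean update as $\beta_2\to1$.** Let $s=\sum_i\alpha_i\omega_i$, which lies between $(1-\beta_2)/2$ and $1-\beta_2$. Take $r=\nu+sZp$ with $p$ bounded, and $|v|=1$. Uniformly in these parameters,

$$\mathbb E\gamma=\tfrac B3\,s\,v^\top Z^\top Zp,\qquad\mathbb E\gamma^2\to\tfrac B3\sigma^2,\qquad\mathbb E\gamma^3\to\tfrac B3\Pi.$$

The variance of $V_{-i}$ is $O(s)$, so $V_{-i}\to B\sigma^2/3$ in probability, uniformly in $i$.

Moreover, $\mathbb EV_{-i}^{-3}$ stays bounded. To see this, note that $\mathbb P(\gamma^2\ge c)\ge c$, and split the lags into blocks of length $\lceil1/(1-\beta_2)\rceil$. Independently, and with probability tending to one, each block has $\gamma^2\ge c$ on a fraction at least $c/2$ of its lags other than $i$. If block $n\ge0$ is the first such block, then $V_{-i}\ge C^{-n-1}$. The bound follows.

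Taylor expansion gives

$$\Phi=\sum_i\alpha_i\Big(\mathbb E\gamma\;\mathbb EV_{-i}^{-1/2}-\tfrac12\omega_i\,\mathbb E\gamma^3\;\mathbb EV_{-i}^{-3/2}\Big)+O(s^2).$$

Hence, uniformly in $v$, in bounded $p$ and in $\beta_1\le\beta_2$,

$$\frac{2\sqrt{B/3}}s\,\Phi\ \longrightarrow\ U_p(v):=\frac{v^\top Ap}\sigma-\frac\Pi{\sigma^3},\qquad A=\tfrac{2B}3Z^\top Z. \tag{14}$$

**The fast directions.** Define $F_\infty$ and $G_\infty$ with $U_p$ in place of $\Phi$. With $S=\mathbb E[vv^\top/\sigma]\succ0$, we have $F_\infty(p)=SA(p-p^*)$, where $Ap^*=S^{-1}\mathbb E[v\Pi/\sigma^3]$. Thus

$$(p-p^*)^\top AF_\infty(p)>0\quad\text{for }p\ne p^*.$$

The function $U^*=U_{p^*}$ depends on neither $B$ nor the lengths.

**The slow direction.** Set $J(\theta)=\mathbb E[(e_\theta\cdot v)^3U^*]$, so that

$$G_\infty(p^*)=\sum_a\ell_a^2\,\kappa_aJ(\theta_a).$$

Since $U^*$ is homogeneous of degree zero and $\mathbb E[vU^*]=0$, the function $J$ is a combination of $\cos3\theta$ and $\sin3\theta$.

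It is not zero. Indeed, $\sigma^3U^*=\sigma^2\,v^\top Ap^*-\Pi$ is a nonzero cubic form, because $\sigma^2$ is positive definite while $\Pi$ vanishes on exactly three lines. This cubic form has positive inner product with $U^*$, and cubes of linear forms span all cubic forms.

The zeros of $J$ are $\pi/3$ apart, so the $J(\theta_a)$ do not all vanish. They also satisfy

$$\kappa_1J(\theta_1)+\frac{\cos3\vartheta}{\cos\vartheta}\,\kappa_2J(\theta_2)+\kappa_3J(\theta_3)=0.$$

The coefficients are positive, so $\kappa_aJ(\theta_a)>0$ for some $a$. Choose that $\ell_a$ large and the other two equal to one. Then $G_\infty(p^*)>0$.

Both conditions of Theorem 5.3 now hold for the limiting fields on a small ellipse $(p-p^*)^\top A(p-p^*)\le c$. They are strict inequalities on compact sets. By (14), for $\beta_2$ close to one they hold for $F$ and $G$, with $r^*=\nu+sZp^*$ and the centered ellipse scaled by $s$. Finally, $\nu\cdot r^*=|\nu|^2>0$. ∎

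## D PROOF OF PROPOSITION 4.4

**(a)** The updates are bounded and lie in $\operatorname{range}\Theta$. Thus $d_{t,i}=|r_{t-i}-r_t|$ is at most $Ci$, and it tends to zero for each fixed $i$. With $Q(g)=g/(|g|+\epsilon)$,

$$|Q_t-Q(g_t)|\le\frac{|\psi|}\epsilon\Big(\sum_i\alpha_{t,i}d_{t,i}+\Big(\sum_i\omega_{t,i}d_{t,i}^2\Big)^{1/2}\Big)=o(1)\,|\psi|.$$

So $D_t=D(r_t)+o(1)$, where $D(r)=\langle\psi\,Q(r\cdot\psi)\rangle$.

On $\operatorname{range}\Theta\setminus\{0\}$, the function $r\cdot D(r)/|r|$ is positive, continuous and nondecreasing along rays. It is therefore bounded below by a positive constant on $|r|\ge R$, for each $R>0$. For large $t$, the norm $|r_t|$ thus falls by at least $c_R\eta_t$ whenever it is at least $R$. Since $\eta_t\to0$ and $\tau_t\to\infty$, we get $\limsup|r_t|\le R$. Let $R\downarrow0$.

**(b)** A step of (2) changes $r^\top K^{-1}r\ge0$ by at most $-2\eta|r_a|+\eta^2k_0$. Taking expectations and summing gives the bound.

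For ReLU, the contribution of each layer to $K$ is a positive multiple of the entrywise product of

$$\mathbb E\,u_a^lu_b^l,\qquad\mathbb P(h_a^l>0,\ h_b^l>0),\qquad1+\operatorname{corr}(h_a^{l-1},h_b^{l-1}).$$

All three matrices are positive semidefinite with positive diagonal. The Gaussian vector $(h_a^2)_a$ is nondegenerate by the linear independence in Section 3, with derivatives taken in the sense of distributions. Every sign pattern therefore has positive probability, so the middle matrix is positive definite for $l=2$. The Schur product theorem gives $K\succ0$. ∎
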